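\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bA}{{\boldsymbol{A}}}
\newcommand{\bB}{{\boldsymbol{B}}}
\newcommand{\bD}{{\boldsymbol{D}}}
\newcommand{\bF}{{\boldsymbol{F}}}
\newcommand{\bG}{{\boldsymbol{G}}}
\newcommand{\bI}{{\boldsymbol{I}}}
\newcommand{\bL}{{\boldsymbol{L}}}
\newcommand{\bM}{{\boldsymbol{M}}}
\newcommand{\bR}{{\boldsymbol{R}}}
\newcommand{\bS}{{\boldsymbol{S}}}
\newcommand{\bT}{{\boldsymbol{T}}}
\newcommand{\bU}{{\boldsymbol{U}}}
\newcommand{\bV}{{\boldsymbol{V}}}
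\newcommand{\bX}{{\boldsymbol{X}}}
\newcommand{\bY}{{\boldsymbol{Y}}}
\newcommand{\bZ}{{\boldsymbol{\mathcal{Z}}}}
\newcommand{\bb}{{\boldsymbol{b}}}
\newcommand{\bc}{{\boldsymbol{c}}}
\newcommand{\be}{{\boldsymbol{e}}}
\newcommand{\bg}{{\boldsymbol{g}}}
\newcommand{\bm}{{\boldsymbol{m}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\bw}{{\boldsymbol{w}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
\newcommand{\bmu}{{\boldsymbol{\mu}}}
\newcommand{\bzeta}{{\boldsymbol{\zeta}}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\bSigma}{{\boldsymbol{\Sigma}}}
\newcommand{\vare}{\varepsilon}
\newcommand{\bvare}{{\boldsymbol{\varepsilon}}}
\newcommand{\bzero}{{\boldsymbol{0}}}
\newcommand{\bone}{{\boldsymbol{1}}}
\newcommand{\oL}{\overline{\Lambda}}
\newcommand{\oY}{\overline{\bY}}
\newcommand{\nt}{{\lfloor nt\rfloor}}
\newcommand{\toJ}{\stackrel{J_1}{\longrightarrow}}
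\newcommand{\toM}{\stackrel{M_1}{\longrightarrow}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Cor}[Lem]{Corollary.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large On aggregation of stationary multitype Galton--Watson\\[1mm]
branching processes with immigration:\\[2mm]
necessary and sufficient conditions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The sum of $N$ independent copies of a stationary multitype Galton--Watson branching process with immigration over $n$ generations is studied, for finite offspring means and scalar norming. In the subcritical case we give necessary and sufficient conditions for convergence along an arbitrary sequence with $n\to\infty$, with no further moment, tail or irreducibility assumption. The convergence is then functional, and the limit is a L\'evy process. A nondegenerate limit which does not depend on the rates of $n$ and $N$ exists if and only if an explicit mixture of the immigration and offspring laws has a finite second moment or is attracted to a stable law. In particular, the Brownian limit theorem of Barczy, Ned\'enyi and Pap, known under third moments, holds exactly when this second moment is finite. For a critical process with irreducible mean matrix and nonzero immigration, no nondegenerate rate-independent limit exists. Generalized integer-valued autoregressive processes are treated as a special case.
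\end{abstract}

\section{Introduction}

Aggregation of independent stationary processes goes back to Robinson \cite{Rob} and Granger \cite{Gra}. When $N$ copies are summed over $n$ time points, one asks whether there is a limit, and whether it depends on the relative size of $N$ and $n$. For random coefficient autoregressions it may do so, see Pilipauskait\.e and Surgailis \cite{PilSur}. Barczy, Ned\'enyi and Pap \cite[Theorem 2.7]{BNP18} showed that it does not for a subcritical, positively regular multitype Galton--Watson process with immigration having finite third moments: the centred aggregate, divided by $\sqrt{nN}$, converges to a Brownian motion as $n,N\to\infty$ at any rate.

The same authors later obtained iterated stable limits of finite dimensional distributions for single-type processes whose immigration is regularly varying with index $\alpha$, assuming a finite offspring variance if $\alpha\geq1$. In \cite{BNP20} first $N\to\infty$, and $\alpha\in(0,2)$. In \cite{BNP22} first $n\to\infty$, and $\alpha\in(0,1)\cup(1,\frac43)$. For one copy of a single-type process with regularly varying marginals, stable limit laws are due to Basrak, Kulik and Palmowski \cite{BKP}, to Basrak and Kevei \cite{BasKev} in a random environment, and to Kevei and Kubatovics \cite{KevKub} in the critical case. In the multivariate setting, Roitershtein \cite{Roi} proved a central limit theorem for one copy in a random environment, Mikosch and Wintenberger \cite{MikWin} gave stable limit laws for regularly varying Markov chains, and Asmussen and Foss \cite{AsmFos} found the tail of the total progeny under regular variation. All these results give sufficient conditions.

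In this paper we find necessary and sufficient conditions. They involve one finite measure $\Lambda$, in which the law of the immigration is mixed with the offspring laws, the latter being weighted by truncated means of the immigration. Roughly speaking, a subcritical aggregate behaves as a linear image of a sum of independent vectors with total intensity $nN\Lambda$. Neither the individual laws nor the stationary distribution are assumed to be regularly varying, and the immigration may have infinite mean. Merely lowering three moments to two in \cite{BNP18} is a small step. What is new, as far as we know, is the necessity of the conditions, the criterion along arbitrary sequences, the simultaneous functional limits with infinite variance, and the negative result in the critical case. We consider scalar norming only, and we do not describe the rate-dependent limits of critical processes.

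The paper is arranged as follows. Section \ref{MAIN} contains the main results. In the subcritical case, Theorem \ref{general} is the criterion along arbitrary sequences, Theorem \ref{anyrate} describes the limits valid at any rate, and Corollary \ref{second} is the sharp form of \cite[Theorem 2.7]{BNP18}. Theorem \ref{critical} shows that subcriticality is itself necessary when the mean matrix is irreducible and the immigration is nonzero. In Section \ref{GINAR} the criterion is reduced, for generalized INAR processes, to the regular variation of a single function. The proofs are in Section \ref{PROOFS}.

\section{Aggregation of multitype Galton--Watson branching processes with immigration}\label{MAIN}

We write $\ZZ_+$, $\NN$ and $\RR_+$ for the non-negative integers, positive integers and non-negative reals, $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\be_1,\ldots,\be_p$ for the standard basis of $\RR^p$. Put $\bone:=\be_1+\dots+\be_p$. Inequalities between vectors or matrices are meant entrywise. The law of $\bzeta$ is $\PP_\bzeta$, and $\EE(\bzeta;E):=\EE(\bzeta 1_E)$. A random vector, or its law, is nondegenerate if it is not almost surely constant. Weak convergence of $\RR^p$-valued c\`adl\`ag processes on $\RR_+$ is denoted by $\toJ$ for the usual Skorokhod topology, and by $\toM$ for the product of the $M_1$ topologies of the $p$ coordinates, see Whitt \cite[Chapter 12]{Whi}.

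Consider a $p$-type Galton--Watson process with immigration,
\begin{equation}\label{GWI}
 \bX_k=\sum_{i=1}^p\sum_{\ell=1}^{X_{k-1,i}}\bxi^{(i)}_{k,\ell}+\bvare_k,\qquad k\in\NN .
\end{equation}
The $\ZZ_+^p$-valued vectors $\bX_0$, $\bxi^{(i)}_{k,\ell}$, $\bvare_k$ are independent, $\bxi^{(i)}_{k,\ell}$ is distributed as $\bxi^{(i)}$, and $\bvare_k$ as $\bvare$. The generic vectors $\bvare,\bxi^{(1)},\ldots,\bxi^{(p)}$ are taken to be independent. Throughout the paper we assume that
\begin{equation}\label{standing}
 \begin{gathered}
 \bM:=\EE[\bxi^{(1)},\ldots,\bxi^{(p)}]\ \text{ is finite,}\\
 (\bX_k)_{k\in\ZZ_+}\ \text{ is strictly stationary,}\qquad \bX_0\ \text{ is nondegenerate.}
 \end{gathered}
\end{equation}
Given independent copies $(\bX^{(j)}_k)_{k\in\ZZ_+}$, $j\in\NN$, the aggregated process is
\[
 \bA^{(N,n)}_t:=\sum_{j=1}^N\sum_{k=1}^{\nt}\bX^{(j)}_k,\qquad t\in\RR_+ .
\]

Except in Theorem \ref{critical}, the process is subcritical, that is, the spectral radius $\varrho(\bM)$ is less than $1$. A stationary version then exists whenever $\EE\log^+\|\bvare\|<\infty$, see Quine \cite{Qui} and Sz\H{u}cs \cite{Szu}. Put $\bR:=(\bI_p-\bM)^{-1}=\sum_{l\geq0}\bM^l$. For $r\geq0$ let $\bx^{[r]}:=\bx1_{\{\|\bx\|\leq r\}}$, and define
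\begin{gather*}
 \bm_r:=\EE(\bvare^{[r]}),\qquad
 \bM_r:=\EE[(\bxi^{(1)})^{[r]},\ldots,(\bxi^{(p)})^{[r]}],\qquad
 \bR_r:=(\bI_p-\bM_r)^{-1},\\
 \bmu_r:=\bR_r\bm_r,\qquad
 \bV_r:=\var(\bvare^{[r]})+\sum_{i=1}^p\mu_{r,i}\var((\bxi^{(i)})^{[r]}).
\end{gather*}
The measure which governs the aggregate is
\begin{equation}\label{Lambda}
 \Lambda(\dd\bx):=\PP_\bvare(\dd\bx)+\sum_{i=1}^p(\bR\bm_{\|\bx\|})_i\,\PP_{\bxi^{(i)}}(\dd\bx).
\end{equation}
It is finite, because $\|\bm_r\|\leq r$. We put
\[
 H(r):=\int_{\|\bx\|\leq r}\|\bx\|^2\,\Lambda(\dd\bx),\qquad r\in[0,\infty].
\]

\begin{Rem}\label{finitemean}
If $\EE\|\bvare\|<\infty$, then $\bmu:=\EE(\bX_0)=\bR\EE(\bvare)$, and the density of $\Lambda$ with respect to
\[
 \Lambda_\infty:=\PP_\bvare+\sum_{i=1}^p\mu_i\PP_{\bxi^{(i)}}
\]
tends to $1$ at infinity. Types with $\mu_i=0$ never occur. Thus $H(\infty)<\infty$ if and only if $\bvare$ and the offspring vectors of all occurring types have finite second moments. In this case $\bV_r$ converges to
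\[
 \bV:=\var(\bvare)+\sum_{i:\,\mu_i>0}\mu_i\var(\bxi^{(i)}),
\]
the matrix used in \cite{BNP18}. Here $\bV\neq\bzero$, since otherwise $\bX_0$ would be constant. \proofend
\end{Rem}

In the first theorem the triple $(n,N,a)$ runs through an arbitrary sequence in $\NN\times\NN\times(0,\infty)$ with $n\to\infty$. The number $N$ may be bounded or grow at any speed. We suppress the index of the sequence, on which the centring vectors may also depend.

\begin{Thm}\label{general}
Assume \eqref{standing} and $\varrho(\bM)<1$. The following statements are equivalent.
\begin{enumerate}
\item[\rm(i)] There are vectors $\bc$ such that $a^{-1}(\bA^{(N,n)}_1-\bc)$ converges in distribution.
\item[\rm(ii)] There are vectors $\bb$ such that $\bigl(a^{-1}(\bA^{(N,n)}_t-\nt\bb)\bigr)_{t\in\RR_+}$ converges in the sense of $\toM$ to a L\'evy process.
\item[\rm(iii)] We have $a\to\infty$, and there are a positive semidefinite matrix $\bSigma$ and a L\'evy measure $\nu$ on $\RR_+^p\setminus\{\bzero\}$ such that
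\begin{gather}
 nN\int f(\bx/a)\,\Lambda(\dd\bx)\to\int f\,\dd\nu,\label{C1}\\
 \frac{nN}{a^2}\bV_{Ka}\to\bSigma+\int_{\|\bx\|\leq K}\bx\bx^\top\nu(\dd\bx)\label{C2}
\end{gather}
for all bounded continuous $f$ vanishing near $\bzero$ and all $K>0$ with $\nu(\|\bx\|=K)=0$, and moreover
\begin{equation}\label{C3}
 \lim_{K\to\infty}\limsup N\PP(\|\bX_0\|>Ka)=0 .
\end{equation}
\end{enumerate}
If these hold, then for each $\tau>0$ with $\nu(\|\bx\|=\tau)=0$,
\begin{equation}\label{limit}
 \bigl(a^{-1}(\bA^{(N,n)}_t-\nt N\bmu_{\tau a})\bigr)_{t\in\RR_+}\toM\bR\bL,
\end{equation}
where $\bL$ is the L\'evy process with
\begin{equation}\label{LK}
 \EE\ee^{\ii\btheta^\top\bL_1}=\exp\Bigl\{-\tfrac12\btheta^\top\bSigma\btheta
 +\int\bigl(\ee^{\ii\btheta^\top\bx}-1-\ii\btheta^\top\bx^{[\tau]}\bigr)\nu(\dd\bx)\Bigr\}.
\end{equation}
In \eqref{limit}, $\toM$ can be replaced by $\toJ$ if and only if $\nu(\bM\bx\neq\bzero)=0$.
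\end{Thm}

For a primitive $\bM$ the last condition says that the limit is Gaussian.

\begin{Rem}
Conditions \eqref{C1} and \eqref{C2} involve $n$ and $N$ only through $nN$. Given the rest of (iii), condition \eqref{C3} holds if $N$ is bounded. By Lemmas \ref{compare} and \ref{prune} it also holds if $N\int\log^+(\|\bx\|/a)\,\Lambda(\dd\bx)\to0$.

It cannot be omitted, even for Gaussian limits. Let $p=1$, let the offspring law be Bernoulli with mean $\frac12$, and let $\PP(\vare=y_k)=y_k^{-3/2}$ for $y_k:=2^{2^k}$, $k\in\NN$, with the remaining mass at $0$. Take $n=k$, $N=\lfloor y_k^3/k^2\rfloor$ and $a^2=nNy_k^{1/2}\sim y_k^{7/2}/k$. Then $a/y_k\to\infty$ and $a/y_{k+1}\to0$, and \eqref{C1}, \eqref{C2} hold with $\nu=0$, $\Sigma=1$. But if $y_{k+1}=y_k^2$ immigrants arrived in one of the last $2^{k-3}$ generations, the number of their survivors is binomial with mean at least $y_k^{15/8}$. Hence, for some $c>0$ and each $K$, we eventually have $N\PP(X_0>Ka)\geq c\,2^k/k^2\to\infty$. So one copy summed over $nN$ generations has a Gaussian limit, while $N$ copies summed over $n$ generations have no limit under the same norming. \proofend
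\end{Rem}

Next we determine when there is a limit at every rate.

\begin{Thm}\label{anyrate}
Assume \eqref{standing} and $\varrho(\bM)<1$. The following statements are equivalent.
\begin{enumerate}
\item[\rm(a)] For some positive integers $N_n$ with $N_{n+1}/N_n\to1$, some $a_n>0$ and some $\bc_n\in\RR^p$, the vectors $a_n^{-1}(\bA_1^{(N_n,n)}-\bc_n)$ have a nondegenerate limit law as $n\to\infty$.
\item[\rm(b)] Either $H(\infty)<\infty$, in which case we put $\alpha:=2$, or $\Lambda/\Lambda(\RR^p)$ is in the domain of attraction of a nondegenerate stable law of some index $\alpha\in(0,2]$.
\item[\rm(c)] There are $a_m>0$, $\bb_m\in\RR^p$, $m\in\NN$, and a L\'evy process $\bL$ with $\bL_1$ nondegenerate, such that
\begin{equation}\label{stable}
 \bigl(a_{nN}^{-1}(\bA^{(N,n)}_t-\nt N\bb_{nN})\bigr)_{t\in\RR_+}\toM\bR\bL
\end{equation}
along every sequence of pairs $(n,N)$ with $n\to\infty$.
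\end{enumerate}
In this case $\bL$ is $\alpha$-stable, its $\bSigma$ and $\nu$ are given by \eqref{C1} and \eqref{C2} with $a=a_{nN}$, and for $\alpha=2$ the convergence holds in the sense of $\toJ$. Up to a linear drift in $\bL$, one can take $\bb_m=\bmu_{a_m}$ for every $\alpha$, $\bb_m=\EE(\bX_0)$ for $\alpha>1$, and $\bb_m=\bzero$ for $\alpha<1$. Finally, {\rm(b)} holds with a given $\alpha<1$ if and only if $\PP_\bvare$ is attracted to a nondegenerate $\alpha$-stable law.
\end{Thm}

For the norming $\sqrt{nN}$ we obtain the following.

\begin{Cor}\label{second}
Assume \eqref{standing} and $\varrho(\bM)<1$, and let $(n,N)$ run through any sequence with $n\to\infty$. If $\bvare$ and the offspring vectors of all occurring types have finite second moments, then
\[
 (nN)^{-1/2}\bigl(\bA^{(N,n)}-\EE\bA^{(N,n)}\bigr)\toJ\bR\bB,
\]
where $\bB$ is a zero mean Brownian motion with $\var(\bB_1)=\bV$. Otherwise $(nN)^{-1/2}(\bA_1^{(N,n)}-\bc)$ is not tight for any choice of the vectors $\bc$.
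\end{Cor}

A critical process with infinite offspring variance can be stationary, and the partial sums of one copy can have a stable limit, see \cite{KevKub}. The last theorem shows that such a limit cannot hold at every rate.

\begin{Thm}\label{critical}
Assume \eqref{standing}, and let $\bM$ be irreducible and $\PP(\bvare\neq\bzero)>0$. The following statements are equivalent.
\begin{enumerate}
\item[\rm(I)] There are $a_{N,n}>0$, $\bc_{N,n}(t)\in\RR^p$ and a process $\bZ$ with $\bZ_1$ nondegenerate, such that the finite dimensional distributions of $a_{N,n}^{-1}(\bA^{(N,n)}_t-\bc_{N,n}(t))$, $t\in\RR_+$, converge to those of $\bZ$ whenever both $n$ and $N$ tend to infinity.
\item[\rm(II)] $\varrho(\bM)<1$, and {\rm(b)} of Theorem \ref{anyrate} holds.
\end{enumerate}
\end{Thm}

The proofs rest on removing all large groups of immigrants or siblings, together with their descendants. What remains is a branching process with bounded offspring and immigration, to which the autoregressive representation used in \cite{BNP18} applies. The measure $\Lambda$ controls both this process and the removed part, at all truncation levels at once.

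\section{A special case: aggregation of GINAR processes}\label{GINAR}

A GINAR($p$) process, introduced by Latour \cite{Lat}, satisfies
\[
 Z_k=\sum_{i=1}^p\sum_{\ell=1}^{Z_{k-i}}\xi^{(i)}_{k,\ell}+\vare_k,\qquad k\in\NN,
\]
where the $\xi^{(i)}_{k,\ell}$ and $\vare_k$ are copies of $\ZZ_+$-valued variables $\xi^{(i)}$ and $\vare$, independent of each other and of the initial vector. As in \cite[Section 3]{BNP18}, the vectors $\bX_k=[Z_k,\ldots,Z_{k-p+1}]^\top$ satisfy \eqref{GWI} with $\bvare=\vare\be_1$ and $\bxi^{(i)}=\xi^{(i)}\be_1+\be_{i+1}$, where $\be_{p+1}:=\bzero$. Suppose that $m_\xi:=\sum_{i=1}^p\EE(\xi^{(i)})<1$, and put
\[
 \lambda_x:=\PP(\vare=x)+\frac{\EE(\vare;\vare\leq x)}{1-m_\xi}\sum_{i=1}^p\PP(\xi^{(i)}=x),\quad x\in\NN,
 \qquad h(r):=\sum_{1\leq x\leq r}x^2\lambda_x .
\]

\begin{Cor}\label{ginar}
Let $(Z_k)$ be a strictly stationary GINAR($p$) process with $m_\xi<1$ and $Z_0$ nondegenerate. Then {\rm(a)} of Theorem \ref{anyrate} holds for the scalar sums $\sum_{j\leq N}\sum_{k\leq n}Z_k^{(j)}$ if and only if $h$ is regularly varying with index $2-\alpha$ for some $\alpha\in(0,2]$. In this case, with suitable $b_m$,
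\[
 \biggl(\frac1{a_{nN}}\sum_{j=1}^N\sum_{k=1}^{\nt}(Z^{(j)}_k-b_{nN})\biggr)_{t\in\RR_+}\toM\frac{L}{1-m_\xi}
\]
as $n\to\infty$, for arbitrary $N$, where $a_m$ and $L$ can be chosen as follows.
\begin{itemize}
\item If $h$ is bounded, $a_m=\sqrt m$ and $L$ is a zero mean Brownian motion with $\var(L_1)=\var(\vare)+\frac{\EE(\vare)}{1-m_\xi}\sum_i\var(\xi^{(i)})$.
\item If $\alpha=2$ and $h$ is unbounded, $a_m\to\infty$ satisfies $mh(a_m)\sim a_m^2$ and $L$ is a standard Brownian motion.
\item If $\alpha<2$, $a_m$ satisfies $m\sum_{x>a_m}\lambda_x\to1$ and $L$ is $\alpha$-stable with L\'evy measure $\alpha x^{-\alpha-1}\dd x$ on $(0,\infty)$.
\end{itemize}
\end{Cor}

\begin{Rem}
Since primitivity is not required, purely seasonal models are included. For $p=1$ and fixed $N$, the corollary covers the indices $\alpha=1$ and $\alpha\in[\frac43,2)$ left out in \cite{BNP22}, and it needs no offspring variance. \proofend
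\end{Rem}

\section{Proofs}\label{PROOFS}

The letters $c$ and $C$ denote positive constants depending only on the offspring and immigration laws. We use the following classical facts.
\begin{enumerate}
\item[(F1)] The suitably centred row sums of a null array of independent random vectors $\bzeta_h$ converge in law if and only if, for some $\bSigma$ and $\nu$, the sums $\sum_h\EE f(\bzeta_h)$ and $\sum_h\var(\bzeta_h^{[K]})$ converge to the right-hand sides of \eqref{C1} and \eqref{C2}. One admissible $K$ suffices. With the centring $\sum_h\EE(\bzeta_h^{[\tau]})$ the limit is \eqref{LK}. See \cite[Theorem 3.2.2]{MeeSch} and \cite[Theorem 15.28]{Kal}.
\item[(F2)] If $\bG$ runs through a sequence of random walks, $\kappa\to\infty$, and $\bG(\kappa)$ converges in law, then $\bG(\lfloor\kappa\,\cdot\rfloor)$ converges in $J_1$ to the corresponding L\'evy process \cite[Theorem 16.14]{Kal}.
\item[(F3)] $J_1$ convergence is preserved by nondecreasing time changes tending locally uniformly to the identity. Addition is $J_1$-continuous at pairs without common jumps, and $M_1$-continuous at pairs of real functions without common jumps of opposite sign. See \cite[Theorems 13.2.2 and 12.7.3]{Whi} and \cite[Theorem 4.1]{Whi80}.
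\end{enumerate}

Until the proof of Theorem \ref{critical} we assume $\varrho(\bM)<1$. Put
\begin{gather*}
 \oL(r):=\Lambda(\|\bx\|>r),\qquad
 Q(r):=\frac{H(r)}{r^2}+\oL(r)=\frac2{r^2}\int_0^rs\oL(s)\,\dd s,\\
 \Lambda_r:=\PP_\bvare+\sum_{i=1}^p\mu_{r,i}\PP_{\bxi^{(i)}}.
\end{gather*}
The function $Q(r)=\int(1\wedge\|\bx\|^2/r^2)\,\Lambda(\dd\bx)$ is positive and nonincreasing. From $\bmu_r=\bM_r\bmu_r+\bm_r$ we get
\begin{equation}\label{mudiff}
 \bmu_r-\bmu_s=\bR_s\int_{s<\|\bx\|\leq r}\bx\,\Lambda_r(\dd\bx),\qquad s\leq r .
\end{equation}

\begin{Lem}\label{compare}
We have $\Lambda_r\leq\Lambda$ on $\{\|\bx\|>r\}$. There is a bounded function $\eta$ with $\eta(s)\to0$ as $s\to\infty$ such that
\begin{equation}\label{TV}
 \int_{s<\|\bx\|\leq r}\|\bx\|^2\,|\Lambda_r-\Lambda|(\dd\bx)\leq\eta(s)H(r),\qquad0\leq s\leq r .
\end{equation}
Further, $\|\bmu_r\|^2+\tr\bV_r\leq CH(r)$ for all $r$, and $H(r)\leq C\tr\bV_r$ for large $r$. If $H(\infty)=\infty$, then, as $r\to\infty$,
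\begin{equation}\label{Vr}
 \Bigl(\int_{\|\bx\|\leq r}\|\bx\|\,\Lambda(\dd\bx)\Bigr)^2=o(H(r)),\qquad
 \bV_r=\int_{\|\bx\|\leq r}\bx\bx^\top\Lambda(\dd\bx)+o(H(r)).
\end{equation}
\end{Lem}

\noindent{\bf Proof.}
Let $\gamma(r)$ be the least number in $[0,1]$ with $\bR_r\geq(1-\gamma(r))\bR$. Since $\bR_r\uparrow\bR$, we have $\gamma(r)\downarrow0$ and $(1-\gamma(r))\bR\bm_r\leq\bmu_r\leq\bR\bm_r$. As $\bm_r$ is nondecreasing, the first claim follows. Also, for $\|\bx\|\leq r$ we have, entrywise,
\[
 |\bmu_r-\bR\bm_{\|\bx\|}|\leq\gamma(r)\bR\bm_{\|\bx\|}+\bR(\bm_r-\bm_{\|\bx\|}).
\]
Hence the integral in \eqref{TV} is at most
\begin{align*}
 &\gamma(s)H(r)+\sum_{i=1}^p\EE\bigl((\bR\bvare)_i\|\bxi^{(i)}\|^2;\,s<\|\bxi^{(i)}\|<\|\bvare\|\leq r\bigr)\\
 &\qquad\leq\gamma(s)H(r)+\|\bR\|\EE\|\bvare^{[r]}\|^2\sum_{i=1}^p\EE\bigl(\|\bxi^{(i)}\|;\,\|\bxi^{(i)}\|>s\bigr).
\end{align*}
Since $\EE\|\bvare^{[r]}\|^2\leq H(r)$, this proves \eqref{TV}. Next, $\|\bmu_r\|^2\leq C\|\bm_r\|^2\leq CH(r)$, and
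\begin{equation}\label{Vr2}
 \bV_r=\int_{\|\bx\|\leq r}\bx\bx^\top\Lambda_r(\dd\bx)-\bm_r\bm_r^\top-\sum_{i=1}^p\mu_{r,i}(\bM_r\be_i)(\bM_r\be_i)^\top .
\end{equation}
So \eqref{TV} with $s=0$ gives $\tr\bV_r\leq CH(r)$.

Let $H(\infty)=\infty$. For fixed $s$, the Cauchy--Schwarz inequality bounds the first integral in \eqref{Vr} by $s\Lambda(\RR^p)+(\oL(s)H(r))^{1/2}$. Letting $r\to\infty$ and then $s\to\infty$ gives the first relation. Therefore $\|\bm_r\|^2$ and $\|\bmu_r\|$ are $o(H(r))$. For fixed $s$ we also have $\int_{\|\bx\|\leq s}\|\bx\|^2|\Lambda_r-\Lambda|(\dd\bx)\leq Cs^2\|\bm_r\|=o(H(r))$. Together with \eqref{TV} and \eqref{Vr2}, this gives the second relation, and hence $H(r)\leq C\tr\bV_r$ for large $r$. If $H(\infty)<\infty$, the last inequality follows from $\bV_r\to\bV\neq\bzero$.
\proofend

\medskip

We now define the pruned process. The descendants of generation $0$ die out, so $\bX_0$ has the law of the population at time $0$ generated by immigration at all times $k\leq0$. We may thus define $\bX_k$ for all $k\in\ZZ$, with every individual being an immigrant or a descendant of one. A \emph{group} is either the set of immigrants of one generation or the set of children of one individual. We identify a group with its vector of type counts.

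Remove every group of norm greater than $r$, together with all its descendants. The remaining population $\bX^r_k$ is a stationary process of the form \eqref{GWI} with immigration $\bvare^{[r]}$, offspring vectors $(\bxi^{(i)})^{[r]}$ and mean $\bmu_r$. Put $\bD_k:=\bX_k-\bX_k^r$. A group of norm greater than $r$ is \emph{cut} if it consists of immigrants or its parent has not been removed. Every removed individual belongs to, or descends from, exactly one cut group. The cut groups of one generation have intensity measure $\Lambda_r$ restricted to $\{\|\bx\|>r\}$. By Lemma \ref{compare}, their expected number is at most $\oL(r)$.

Let $\bY_k$ be the sum of $N$ independent copies of $\bX^r_k$, and $\oY_k:=\bY_k-N\bmu_r$. As in \cite{BNP18},
\begin{equation}\label{AR}
 \oY_k=\bM_r\oY_{k-1}+\bU_k,
\end{equation}
where $\bU_k$ is the sum of the centred truncated immigration and offspring vectors forming generation $k$. The $\bU_k$ are martingale differences with $\var(\bU_k)=N\bV_r$. Since $\|\bM_r^l\|\leq\|\bM^l\|$ decays geometrically, $\oY_0=\sum_{l\geq0}\bM_r^l\bU_{-l}$, and
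\begin{equation}\label{Y0}
 \EE\|\oY_0\|^2\leq CNH(r).
\end{equation}
Fix $q\in(\varrho(\bM),1)$, and let $\bv$ be the unit vector proportional to $\sum_{l\geq0}q^{-l}(\bM^\top)^l\bone$. Its entries are positive and $\bv^\top\bM\leq q\bv^\top$. We call $\bv^\top\bx$ the \emph{weight} of a population $\bx$.

\begin{Lem}\label{prune}
For all $r,u>0$,
\begin{gather}
 \EE(\bv^\top\bD_0;\,\bv^\top\bD_0\leq u)\leq\frac{u\oL(r)}{1-q},\label{drift}\\
 \PP(\|\bX_0\|>2r)\leq CQ(r)+C\int\log^+(\|\bx\|/r)\,\Lambda(\dd\bx)\leq CQ(r)+C\int_r^\infty\frac{Q(s)}s\,\dd s .\label{tailX}
\end{gather}
\end{Lem}

\noindent{\bf Proof.}
Put $d_k:=\bv^\top\bD_k$. Unless a group of generation $1$ is cut, $d_1$ is the weight of the children of the individuals counted by $\bD_0$. That weight has conditional mean at most $qd_0$. By stationarity and Jensen's inequality,
\[
 \EE(u\wedge d_0)=\EE(u\wedge d_1)\leq\EE(u\wedge qd_0)+u\oL(r).
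\]
Since $u\wedge d_0-u\wedge qd_0\geq(1-q)d_01_{\{d_0\leq u\}}$, we get \eqref{drift}.

A group $\bx$ cut at time $-l$ contributes to $d_0$ with conditional mean at most $q^l\|\bx\|$. The function $1\wedge(\cdot/r)$ is subadditive and concave, so
\[
 \EE\Bigl(1\wedge\frac{d_0}r\Bigr)\leq\sum_{l\geq0}\int_{\|\bx\|>r}\Bigl(1\wedge\frac{q^l\|\bx\|}r\Bigr)\Lambda(\dd\bx)
 \leq C\int_{\|\bx\|>r}\Bigl(1+\log\frac{\|\bx\|}r\Bigr)\Lambda(\dd\bx).
\]
Up to a constant this bounds $\PP(\|\bD_0\|>r)$. By \eqref{Y0} with $N=1$ and Lemma \ref{compare}, $\PP(\|\bX_0^r\|>r)\leq CH(r)/r^2$. This proves the first inequality in \eqref{tailX}. The second holds because the logarithmic integral equals $\int_r^\infty\oL(s)s^{-1}\dd s$.
\proofend

\medskip

Two more lemmas are needed for the necessity parts. For $l\in\ZZ_+\cup\{\infty\}$, let $\bT_l$ count one group of immigrants together with its descendants in the next $l$ generations.

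\begin{Lem}\label{lower}
We have $\PP(\|\bT_p\|>r)\geq c\oL(r)$ for all $r>0$.
\end{Lem}

\noindent{\bf Proof.}
Put $\pi_i:=\PP(\|\bxi^{(i)}\|>r)$. By \eqref{Lambda},
\[
 \oL(r)=\PP(\|\bvare\|>r)+\sum_{i=1}^p\EE\bigl((\bR\bvare)_i;\,\|\bvare\|\leq\|\bxi^{(i)}\|,\ \|\bxi^{(i)}\|>r\bigr).
\]
On $\{\|\bvare\|>r\}$ we apply Markov's inequality to $\|\bxi^{(i)}\|$ at the level $\|\bvare\|$. This gives
\[
 \oL(r)\leq C\PP(\|\bvare\|>r)+\sum_{i,j=1}^pR_{ij}\,m_{r,j}\,\pi_i .
\]
Clearly $\PP(\|\bvare\|>r)\leq\PP(\|\bT_p\|>r)$. If $R_{ij}>0$, then $(\bM^l)_{ij}>0$ for some $0\leq l\leq p-1$. So the $l$th generation of the family of a type $j$ immigrant contains a type $i$ individual with positive probability, and the group of children of the first such individual has norm greater than $r$ with probability $\pi_i$. Different immigrants have independent families, whence
\[
 \PP(\|\bT_p\|>r)\geq\EE\bigl(1-\exp\{-c\,\pi_i\be_j^\top\bvare\};\,\|\bvare\|\leq r\bigr)\geq c'\pi_i\,m_{r,j}.
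\]
The last step uses $\pi_i\be_j^\top\bvare\leq r\pi_i\leq\EE\|\bxi^{(i)}\|$ on $\{\|\bvare\|\leq r\}$.
\proofend

\medskip

The next lemma records standard symmetrization estimates. A prime denotes an independent copy.

\begin{Lem}\label{symm}
{\rm(1)} Let $\bzeta_h$ be finitely many independent random vectors, and let $\varphi$ be the characteristic function of $\sum_h(\bzeta_h-\bzeta_h')$. Then
\begin{equation}\label{cf}
 \sum_h\EE\Bigl(1\wedge\frac{\|\bzeta_h-\bzeta_h'\|^2}{K^2}\Bigr)\leq C\sup_{\|\btheta\|\leq1/K}\bigl(-\log\varphi(\btheta)\bigr),\qquad K>0 .
\end{equation}
Consequently, if a sequence of such sums $\sum_h\bzeta_h$ is tight after centring, then the supremum $\omega(K)$ of the left-hand side over the sequence is finite, and $\omega(K)\to0$ as $K\to\infty$.

\noindent{\rm(2)} If $\PP(\|\bzeta\|\leq u_0)\geq\frac12$, then $\PP(\|\bzeta\|>2u)\leq2\PP(\|\bzeta-\bzeta'\|>u)$ for $u\geq u_0$, and
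\begin{equation}\label{desym}
 \EE(\|\bzeta\|\wedge r)^2\leq4u_0^2+8\EE(\|\bzeta-\bzeta'\|\wedge r)^2,\qquad r>0 .
\end{equation}
\end{Lem}

\noindent{\bf Proof.}
(1) The factors $\varphi_h$ of $\varphi$ lie in $[0,1]$, so $\sum_h(1-\varphi_h)\leq-\log\varphi$. Average this over the ball $\|\btheta\|\leq1/K$, on which the mean of $1-\cos(\btheta^\top\bx)$ is at least $c(1\wedge\|\bx\|^2/K^2)$. This gives \eqref{cf}. Under tightness the functions $\varphi$ are equicontinuous, so $\omega(K)\to0$. Finiteness for all $K$ follows because $K^2\omega(K)$ is nondecreasing.

(2) The event $\{\|\bzeta\|>2u,\ \|\bzeta'\|\leq u_0\}$ implies $\|\bzeta-\bzeta'\|>u$. Integrating the resulting tail bound gives \eqref{desym}.
\proofend

\medskip

\noindent{\bf Proof of Theorem \ref{general}.}
A L\'evy process has no fixed discontinuity, so (ii) implies (i). In Steps 1--5 we assume (iii) and prove \eqref{limit}, hence (ii), and the statement on $J_1$. In Step 6 we show that (i) implies (iii).

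Fix $K>\tau$ with $\nu(\|\bx\|=K)=0$, and prune all copies at the level $r:=Ka$. Let $\bS$ be the process on the left of \eqref{limit}, and put
\[
 \bS^K_t:=\frac1a\sum_{k=1}^{\nt}(\bY_k-N\bmu_{\tau a}),\qquad \bw(t):=\frac1a\sum_{k=1}^{\nt}\bU_k .
\]
Let $\nu_K$ be the restriction of $\nu$ to $\{\|\bx\|\leq K\}$, and let $\bL^K$ be the zero mean L\'evy process with Gaussian covariance $\bSigma$ and L\'evy measure $\nu_K$.

\emph{Step 1: bounds.}
By \eqref{C2} and Lemma \ref{compare}, $nNH(r)=O(a^2)$. Thus \eqref{TV} gives
\begin{equation}\label{TV2}
 nN\,|\Lambda_r-\Lambda|(\delta a<\|\bx\|\leq r)\to0,\qquad0<\delta<K .
\end{equation}
By \eqref{Y0}, $\EE\|\oY_0/a\|^2=O(1/n)$. By Doob's inequality, $\sup_{t\leq t_0}\|\bw(t)\|$ is bounded in $L^2$ for each $t_0$. Iterating \eqref{AR}, we get
\begin{equation}\label{MA}
 \frac1a\sum_{k=1}^{\nt}\oY_k=\sum_{k=1}^{\nt}\bM_r^k\frac{\oY_0}a+\sum_{l\geq0}\bM_r^l\,\bw\bigl((t-l/n)^+\bigr).
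\end{equation}
In particular,
\begin{equation}\label{OP}
 \max_{m\leq nt_0}\Bigl\|\sum_{k=0}^m\oY_k\Bigr\|=O_{\PP}(a).
\end{equation}

\emph{Step 2: we show that $\bw\toJ\bL^K$.}
We use the usual random time change representation of a branching process, cf.\ \cite[Chapter 9]{EthKur}. Let $\bG_0,\ldots,\bG_p$ be random walks, independent of each other and of $\bY_0$, whose steps are distributed as the centred versions of $\bvare^{[r]},(\bxi^{(1)})^{[r]},\ldots,(\bxi^{(p)})^{[r]}$. We may construct $(\bY_k)_{k\geq0}$ by reading the successive groups from the successive steps of these walks. Then
\[
 \bw(t)=\frac1a\sum_{i=0}^p\bG_i(\sigma_i(t)),\qquad\sigma_0(t):=N\nt,\qquad\sigma_i(t):=\sum_{k=0}^{\nt-1}Y_{k,i},\quad i\geq1 .
\]
Put $\kappa_0:=nN$, $\kappa_i:=\lfloor nN\mu_{r,i}\rfloor$ for $i\geq1$, and $\bg_i(t):=a^{-1}\bG_i(\lfloor\kappa_it\rfloor)$.

The vector $\sum_i\bg_i(1)$ is a row sum of a null array of independent zero mean vectors of norm at most $2K$. Its covariance matrix is $nNa^{-2}\bV_r+o(1)$. The means subtracted from the steps are $o(a)$, since $\|\bm_r\|=o(r)$. So, by \eqref{C1} and \eqref{TV2}, the sum of the laws of the summands converges to $\nu_K$ in the sense of \eqref{C1}. By \eqref{C2} and (F1), applied with a truncation level above $2K$, the vector $\sum_i\bg_i(1)$ converges in law to $\bL_1^K$.

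It suffices to prove the claim along a subsequence of any given subsequence. Each $\bg_i(1)$ is bounded in $L^2$. We may therefore assume that each $\bg_i(1)$ converges in law, and that for each $i\geq1$ either $\kappa_i=O(a)$ or $\kappa_i/a\to\infty$. By \eqref{OP},
\[
 \sup_{t\leq t_0}\bigl|\sigma_i(t)-\kappa_i\nt/n\bigr|=O_{\PP}(a),\qquad i\geq1 .
\]

Let $i\geq1$ and $\kappa_i=O(a)$. Then $\sigma_i(t_0)=O_{\PP}(a)$. For every $u>0$, Doob's inequality and $\EE\|\bxi^{(i)}\|<\infty$ give
\[
 \EE\max_{m\leq ua}\|\bG_i(m)\|^2\leq4ua\EE\|(\bxi^{(i)})^{[r]}\|^2=o(a^2).
\]
So both $\bg_i$ and $a^{-1}\bG_i\circ\sigma_i$ tend to zero locally uniformly in probability.

For the other indices, including $i=0$, the time change $\sigma_i/\kappa_i$ tends to the identity locally uniformly in probability. By (F2) the corresponding $\bg_i$ converge jointly to independent L\'evy processes, and by (F3) the processes $a^{-1}\bG_i\circ\sigma_i=\bg_i\circ(\sigma_i/\kappa_i)$ have the same joint limit. Independent L\'evy processes almost surely have no common jumps. Hence $\bw$ converges in $J_1$ to their sum. This sum is a L\'evy process with the law of $\bL^K_1$ at time $1$, which proves the claim.

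\emph{Step 3: the pruned aggregate.}
By Skorokhod's representation theorem, we may assume in this step that $(\bw,\oY_0/a)\to(\bL^K,\bzero)$ almost surely. The first term on the right of \eqref{MA} then tends to zero uniformly. In the second, $\bM_r$ may be replaced by $\bM$, since $\sum_l\|\bM^l-\bM_r^l\|\to0$.

For fixed $l$, the function $\bM^l\bw((\cdot-l/n)^+)$ converges in $J_1$ to $\bM^l\bL^K$, all of whose jumps lie in $\RR_+^p$. By (F3), each partial sum of the series converges coordinatewise in $M_1$. The tails of the series are uniformly small on compact intervals. So the process \eqref{MA} converges in $M_1$ to $\bR\bL^K$.

By \eqref{mudiff}, \eqref{TV2} and \eqref{C1},
\begin{equation}\label{centring}
 \frac{nN}a(\bmu_r-\bmu_{\tau a})\to\bR\int_{\tau<\|\bx\|\leq K}\bx\,\nu(\dd\bx).
\end{equation}
Therefore $\bS^K\toM\bR\widetilde\bL^K$, where $\widetilde\bL^K$ is $\bL$ with its jumps of norm greater than $K$ deleted.

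If $\nu(\bM\bx\neq\bzero)=0$, then $\bM\bL^K$ is continuous. The terms with $l\geq1$ then converge locally uniformly to continuous limits, and so $\bS^K\toJ\bR\widetilde\bL^K$.

\emph{Step 4: removing the truncation.}
Let $d$ be the total weight of the removed individuals of generation $0$ in all $N$ copies. By \eqref{drift}, for $\delta,u>0$,
\[
 \PP(d>\delta a)\leq N\PP(\|\bX_0\|>ua)+\frac{uN\oL(r)}{\delta(1-q)} .
\]
Here $N\oL(r)=O(1/n)$ by \eqref{C1}. Letting $u\to\infty$ and using \eqref{C3}, we obtain $d=o_{\PP}(a)$. The total weight of all descendants of these individuals has conditional mean at most $d/(1-q)$, so it is $o_{\PP}(a)$ as well.

Generations $1,\ldots,\lfloor nt_0\rfloor$ contain no other removed individuals unless one of their groups is cut. This has probability at most $t_0nN\oL(r)$. Consequently,
\begin{equation}\label{approx}
 \limsup\PP\Bigl(\sup_{t\leq t_0}\|\bS_t-\bS^K_t\|>\delta\Bigr)\leq t_0\,\nu(\|\bx\|>K),\qquad\delta,t_0>0 .
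\end{equation}
The right-hand side tends to $0$ as $K\to\infty$. It also bounds the probability that $\widetilde\bL^K$ and $\bL$ differ on $[0,t_0]$. The approximation theorem \cite[Theorem 3.2]{Bil} now yields \eqref{limit}, with $\toJ$ if $\nu(\bM\bx\neq\bzero)=0$.

\emph{Step 5: failure of $J_1$ convergence.}
Let $\nu(\bM\bx\neq\bzero)>0$. Choose $\delta,K_0>0$ such that $E:=\{\bx:3\delta<\|\bx\|\leq K_0,\ \|\bM\bx\|>3\delta\}$ has measure $\beta:=\nu(E)>0$, and let $K\geq K_0$. With probability $1-\ee^{-\beta}$, the process $\bL^K$ has a jump $\bx\in E$ at some time $t\in(0,1)$.

On this event, in the representation of Step 3, there are indices $k$ with $k/n\to t$ such that $\bU_k/a\to\bx$ and $\bU_{k+l}/a\to\bzero$ for each fixed $l\neq0$. Also, $\max_{1\leq j\leq n}\|\bU_j\|/a$ is bounded. By \eqref{AR}, $\oY_k/a\to\bx$ and $\oY_{k+1}/a\to\bM\bx$. By \eqref{centring} and \eqref{approx}, the probability that $\bS$ has two jumps of norm greater than $\delta$ at distance $1/n$ in $[0,1]$ has lower limit at least $1-\ee^{-\beta}-\nu(\|\bx\|>K)$. This is positive for large $K$, so $\bS$ is not tight in $J_1$.

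\emph{Step 6: {\rm(i)} implies {\rm(iii)}.}
First let $H(\infty)<\infty$. If $nN/a^2$ has a finite limit $\gamma$, then (iii) holds with $\nu=0$ and $\bSigma=\gamma\bV$. This follows from $r^2\oL(r)\to0$, from $\bV_r\to\bV$, and from \eqref{tailX} with $Q(r)\leq H(\infty)/r^2$. In particular, by Steps 1--4, the symmetrization of $(nN)^{-1/2}\bA_1^{(N,n)}$ has a nondegenerate Gaussian limit. Under (i) it still converges in law after multiplication by $\sqrt{nN}/a$. This forces $nN/a^2$ to have a finite limit, and (iii) follows.

Now let $H(\infty)=\infty$. Let $\bF_n$ count the descendants of generation $0$ in generations $1,\ldots,n$ of one copy. Then $\bA_1^{(N,n)}$ is a sum of independent vectors: $N$ copies of each of $\bF_n,\bT_0,\ldots,\bT_{n-1}$. We apply Lemma \ref{symm}(1) to these vectors divided by $a$. They are dominated by the almost surely finite $\bF_\infty$ and $\bT_\infty$, so one $u_0$ in Lemma \ref{symm}(2) serves for all of them.

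By Lemma \ref{lower}, $\EE(\|\bT_l\|\wedge r)^2\geq cr^2Q(r)$ for $l\geq p$, and $r^2Q(r)\to\infty$. By \eqref{desym}, there is $r_0$ such that
\[
 Q(r\vee r_0)\leq C\EE\Bigl(1\wedge\frac{\|\bT_l-\bT_l'\|^2}{r^2}\Bigr),\qquad r>0,\quad l\geq p .
\]
Summing over $p\leq l\leq n-1$ and over the copies gives $(n-p)NQ(Ka\vee r_0)\leq C\omega(K)$. As $Q$ is positive and nonincreasing, $a\to\infty$, and
\begin{equation}\label{tight}
 \limsup nNQ(Ka)\leq C\omega(K),\qquad K>0 .
\end{equation}
Since $\bX_1\leq\bvare_1+\bF_n$, Lemma \ref{symm}(2) shows that, eventually,
\[
 N\PP(\|\bX_1\|>4Ka)\leq N\oL(2Ka)+2\omega(K).
\]
Together with \eqref{tight}, this proves \eqref{C3}.

By \eqref{tight}, the images of $nN\Lambda$ under $\bx\mapsto\bx/a$, weighted by $1\wedge\|\bx\|^2$, form a bounded and tight sequence of measures. The same is true of the variations of the entries of the matrix measures obtained with the weight $\bx\bx^\top/(1\vee\|\bx\|^2)$. By weak compactness and \eqref{Vr}, every subsequence has a further subsequence along which \eqref{C1} and \eqref{C2} hold for some $\bSigma$ and $\nu$. Here $\bSigma$ is the mass of the limiting matrix measure at $\bzero$.

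By Steps 1--4, the limit law in (i) is a translate of the law of the corresponding $\bR\bL_1$. Since $\bR$ is invertible and the L\'evy--Khintchine representation is unique, $\bSigma$ and $\nu$ do not depend on the subsequence. Thus (iii) holds.
\proofend

\medskip

\noindent{\bf Proof of Theorem \ref{anyrate}.}
Clearly (c) implies (a). Suppose that $H(\infty)=\infty$ and $a_m\to\infty$. By \eqref{Vr} and (F1), conditions \eqref{C1} and \eqref{C2} with $(m,a_m)$ in place of $(nN,a)$ are equivalent to the convergence in law of the centred sums of $\lfloor m\Lambda(\RR^p)\rfloor$ independent vectors with law $\Lambda/\Lambda(\RR^p)$, divided by $a_m$. Hence, if $H(\infty)=\infty$, (b) is equivalent to the following statement:
\begin{equation}\label{DA}
 \begin{gathered}
 \text{for some $a_m\to\infty$, conditions \eqref{C1} and \eqref{C2} hold with $(m,a_m)$}\\
 \text{in place of $(nN,a)$ as $m\to\infty$, and $(\bSigma,\nu)\neq(\bzero,0)$.}
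 \end{gathered}
\end{equation}
The pair $(\bSigma,\nu)$ then belongs to the attracting stable law. If $H(\infty)<\infty$, then \eqref{DA} holds with $a_m=\sqrt m$, $\bSigma=\bV$ and $\nu=0$. So (b) and \eqref{DA} are always equivalent.

Assume (a). By Theorem \ref{general}, \eqref{C1} and \eqref{C2} hold along $(n,N_n,a_n)$ with $(\bSigma,\nu)\neq(\bzero,0)$. Let $n(m)$ be the largest $n$ with $nN_n\leq m$. Then $n(m)\to\infty$, and $n(m)N_{n(m)}\sim m$ because $N_{n+1}/N_n\to1$. So \eqref{DA} holds with the norming $a_{n(m)}$, which proves (b).

Assume (b), and take $a_m$ from \eqref{DA}. Then $mQ(Ka_m)\to c_0K^{-\alpha}$ for all $K>0$, with some $c_0>0$. If $H(\infty)=\infty$, this follows from \eqref{Vr} and the form of $(\bSigma,\nu)$ for a stable law. Otherwise it follows from $r^2Q(r)\to H(\infty)$. Being monotone, $Q$ is therefore regularly varying with index $-\alpha$, see \cite[Section VIII.8]{Fel}. By \eqref{tailX} and Karamata's theorem,
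\[
 N\PP(\|\bX_0\|>2a_{nN})=O(NQ(a_{nN}))=O(1/n).
\]
Thus (iii) of Theorem \ref{general} holds along every sequence with $n\to\infty$ and $a=a_{nN}$. This gives (c) with $\bb_m=\bmu_{a_m}$. The description of $\bL$ and the statement on $J_1$ follow from the same theorem.

Let $\alpha>1$. Then $\EE\|\bvare\|<\infty$, and letting $r\to\infty$ in \eqref{mudiff} gives $\bmu-\bmu_s=\bR_s\int_{\|\bx\|>s}\bx\,\Lambda_\infty(\dd\bx)$. By Karamata's theorem, $\int_{\|\bx\|>s}\|\bx\|\,\Lambda(\dd\bx)=O(sQ(s))$. Hence, by \eqref{C1} and Remark \ref{finitemean},
\begin{equation}\label{meancentring}
 \frac m{a_m}(\bmu-\bmu_{a_m})\to\bR\int_{\|\bx\|>1}\bx\,\nu(\dd\bx),
\end{equation}
so $\bb_m=\bmu$ is admissible.

Let $\alpha<1$. The function $g(r):=\EE(1\wedge\|\bvare\|/r)$ is nonincreasing, so $\|\bm_s\|\leq sg(r)$ for $s\geq r$. Consequently,
\[
 (\Lambda-\PP_\bvare)(\|\bx\|>r)\leq Cg(r)\sum_{i=1}^p\EE\bigl(\|\bxi^{(i)}\|;\,\|\bxi^{(i)}\|>r\bigr)=o(g(r)).
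\]
Suppose that $\oL(r)$ or $\PP(\|\bvare\|>r)$ is regularly varying with index $-\alpha$. Then Karamata's theorem gives $g(r)=r^{-1}\int_0^r\PP(\|\bvare\|>s)\,\dd s=O(\oL(r))$. So the tail of the non-negative measure $\Lambda-\PP_\bvare$ is $o(\oL(r))$. Attraction to an $\alpha$-stable law means multivariate regular variation with index $\alpha$, and it therefore holds for $\Lambda/\Lambda(\RR^p)$ if and only if it holds for $\PP_\bvare$. In that case \eqref{C1} holds with $\PP_\bvare$ in place of $\Lambda$, and Karamata's theorem gives $m\bmu_{a_m}/a_m\to\bR\int_{\|\bx\|\leq1}\bx\,\nu(\dd\bx)$. So $\bb_m=\bzero$ is admissible.
\proofend

\medskip

\noindent{\bf Proof of Corollary \ref{second}.}
The first part is the case $a_m=\sqrt m$, $\bSigma=\bV$, $\nu=0$ of the preceding proof, in which the limit in \eqref{meancentring} is zero. For the second part, tightness would give (i) of Theorem \ref{general} along a subsequence. By \eqref{C2}, $\tr\bV_{K\sqrt{nN}}$ would be bounded along it, and so $H(\infty)<\infty$ by Lemma \ref{compare}.
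\proofend

\medskip

\noindent{\bf Proof of Theorem \ref{critical}.}
If $\varrho(\bM)<1$, the equivalence follows from Theorem \ref{anyrate}, with $N_n=n$ in (a). It remains to show that if $\varrho:=\varrho(\bM)\geq1$ and the convergence in (I) holds, then $\bZ_1$ is constant. We show that $\bZ_1$ and $\bZ_2-\bZ_1$ are independent, by taking $n$ much larger than $N$, and that their weights differ by a constant, by taking $N$ much larger than $n$. The decomposition \eqref{decomp}, and the observation that large values of a critical process persist, appear for one type in \cite{KevKub}.

Now let $\bv$ be a vector with positive entries and $\bv^\top\bM=\varrho\bv^\top$, and put $x_k:=\bv^\top\bX_k$. Since $\EE(x_1)=\varrho\EE(x_0)+\EE(\bv^\top\bvare)$, stationarity forces $\EE(x_0)=\infty$. Every family dies out almost surely. Otherwise, by irreducibility, infinitely many immigrants would have infinite lines of descent, and $x_k\to\infty$, contrary to stationarity. Thus $\bT:=\bT_\infty$ is finite, and $\EE(\bv^\top\bT)=\sum_l\varrho^l\EE(\bv^\top\bvare)=\infty$. In particular, $\bv^\top\bT$ and $x_1+\dots+x_n$ are nondegenerate. We have
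\begin{equation}\label{decomp}
 \bA^{(N,n)}_t=\sum_{j=1}^N\sum_{k=1}^{\nt}\bT^{(j,k)}+\sum_{j=1}^N\bigl(\bF^{(j,0)}-\bF^{(j,\nt)}\bigr).
\end{equation}
Here the $\bT^{(j,k)}$ are independent copies of $\bT$, and $\bF^{(j,k)}$ counts all later descendants of generation $k$ in the $j$th copy. The latter vectors are finite and identically distributed.

There are $K_0$ and $n_0$ such that, for all $n,N\geq n_0$, the variable $\bv^\top\bA_1^{(N,n)}$ lies in some fixed interval of length $K_0a_{N,n}$ with probability at least $\frac12$. The concentration function of a sum of $m$ independent copies of a nondegenerate variable tends to zero as $m\to\infty$. Hence $a_{N,n}\to\infty$ whenever one index is fixed and at least $n_0$, and the other tends to infinity. For fixed $N$ this uses \eqref{decomp}.

We can therefore choose $n_N\geq N$ so large that $a_{N,n_N}\to\infty$ and the last sum in \eqref{decomp} is $o_{\PP}(a_{N,n_N})$ for $t=1,2$. It follows that $\bZ_1$ and $\bZ_2-\bZ_1$ are independent.

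Next we claim that
\begin{equation}\label{persist}
 \EE(x_1\wedge r-x_0\wedge r)^2=o\bigl(\EE(x_0\wedge r)^2\bigr)\qquad\text{as }r\to\infty .
\end{equation}
Put $f(x):=(x\wedge r)^2$. The left-hand side is at most $\EE|f(x_1)-f(x_0)|$, which equals $2\EE(f(x_0)-f(x_1))^+$ by stationarity. Let $\delta\in(0,1)$. By the law of large numbers and $\varrho\geq1$, there is $u$ such that $\PP(x_1<(1-\delta)x_0\,|\,\bX_0)\leq\delta$ on $\{x_0>u\}$. If $x_1\geq(1-\delta)x_0$, then $f(x_1)\geq(1-2\delta)f(x_0)$. So $\EE(f(x_0)-f(x_1))^+\leq u^2+3\delta\EE f(x_0)$. Since $\EE f(x_0)\to\infty$, \eqref{persist} follows.

For fixed $n\geq n_0$ put $s_n:=\sum_{k=1}^nx_k$ and $\Delta_{n,r}:=\sum_{k=1}^n(x_k\wedge r-x_{n+k}\wedge r)$. Then $\EE(\Delta_{n,r})=0$, and $\EE(\Delta_{n,r}^2)\leq n^4\EE(x_1\wedge r-x_0\wedge r)^2$ by Minkowski's inequality. By \eqref{persist} and \eqref{desym}, we can choose $N_n\geq n$ so large that, for all $r\geq a:=a_{N_n,n}$,
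\[
 n\EE(\Delta_{n,r}^2)\leq\EE(s_n\wedge r)^2\leq16\EE(|s_n-s_n'|\wedge r)^2 .
\]
Apply Lemma \ref{symm}(1) to $N_n$ copies of $s_n/a$. Truncation at $r=Ka$, $K\geq1$, and Chebyshev's inequality give
\begin{align*}
 \PP\bigl(|\bv^\top(2\bA_1^{(N_n,n)}-\bA_2^{(N_n,n)})|>\delta a\bigr)
 &\leq2N_n\PP(s_n>Ka)+\frac{N_n\EE(\Delta_{n,Ka}^2)}{\delta^2a^2}\\
 &\leq32\,\omega(K)+\frac{16K^2\omega(K)}{n\delta^2}.
\end{align*}
Letting $n\to\infty$ and then $K\to\infty$, we see that $\bv^\top\bZ_1-\bv^\top(\bZ_2-\bZ_1)$ is constant. Its two terms are independent, so $\bv^\top\bZ_1$ is constant.

Finally, return to the sequence $n=n_N$, $a=a_{N,n_N}$. Along it, the symmetrization of $a^{-1}\sum_{j\leq N}\sum_{k\leq n}\bv^\top\bT^{(j,k)}$ tends to zero in probability. By \eqref{cf} with $K=1$, by \eqref{desym}, and since $\EE(\bv^\top\bT\wedge a)^2\to\infty$, we get $nNa^{-2}\EE(\bv^\top\bT\wedge a)^2\to0$. As $\|\bT\|\leq C\bv^\top\bT$, also $nN\EE(1\wedge\|\bT\|^2/a^2)\to0$. Truncating at $a$ and using Chebyshev's inequality in \eqref{decomp}, we conclude that $\bZ_1$ is constant.
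\proofend

\medskip

\noindent{\bf Proof of Corollary \ref{ginar}.}
The characteristic polynomial $z^p-\sum_i\EE(\xi^{(i)})z^{p-i}$ of $\bM$ has no zero with $|z|\geq1$, so $\varrho(\bM)<1$. Moreover, $\bR\be_1=\bone/(1-m_\xi)$. If $\xi^{(i)}=x\in\NN$, then $x\leq\|\bxi^{(i)}\|<x+1$. Hence the first marginal of $\Lambda$ gives mass $\lambda_x$ to $x\in\NN$, while the other coordinates are bounded by $1$. By the classical criterion for non-negative variables \cite[Section XVII.5]{Fel}, (b) of Theorem \ref{anyrate} is equivalent to the regular variation of $h$ with index $2-\alpha$.

The diagonal entries of $\bV_r$ other than the first are $O\bigl(r\sum_i\PP(\xi^{(i)}>r-1)\bigr)=o(1)$, and \eqref{C2} implies $nN=O(a^2)$. So in every limit in Theorem \ref{general} the process $\bL$ lives on $\RR\be_1$, and $\bR\bL$ on $\RR\bone$. By stationarity, all coordinates of $\bA_1^{(N,n)}$ have the same law. Thus, if the first coordinate converges after centring and norming, the identically centred and normed vector is tight. The coordinates of any of its limit points have equal laws and differ by constants, so they coincide. Hence (a) for the scalar sums is equivalent to (a) for the vectors. The statement now follows from Theorem \ref{anyrate}, with the constants read from \eqref{C1}, \eqref{C2} and \eqref{Vr}.
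\proofend

\end{document}
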